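\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\para}[1]{\vspace{4pt}\noindent{\bf #1~~}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\first}{\operatorname{first}}
\newcommand{\Eq}{\operatorname{Eq}}
\newcommand{\cL}{\mathcal L}
\newcommand{\cT}{\mathcal T}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\zero}{\mathbf 0}
\newcommand{\one}{\mathbf 1}

\title{\Large\bf Inference in almost linear time for pattern-based CRFs\\ on $\beta$-acyclic hypergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A {\em pattern-based Conditional Random Field} is given by a list of partial labelings with costs, and a labeling pays for every pattern that it contains. Takhanov and Kolmogorov showed that inference takes essentially linear time when the patterns occupy intervals of a chain. We determine all arrangements of patterns for which almost linear time can be achieved in every commutative semiring.

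Let $N$ be the total length of the patterns and $\lambda$ the inverse Ackermann function. If the scopes form a $\beta$-acyclic hypergraph, we compute (i) the partition function, (ii) all marginals and (iii) a MAP labeling with $O(N\lambda(N))$ semiring operations, after an $O(N\log^4N)$ preprocessing. The constants do not depend on the hypergraph, the arity or the number of labels. Earlier algorithms for this class had polynomial overhead. Every other hypergraph requires $\Omega(N^{3/2})$ operations.

For a chain of length $n$ and a dictionary with $P$ prefixes, we show that the semiring complexity is $\Theta(nP\lambda(P))$ and that MAP takes $O(nP)$ time. We also give the semi-Markov extension conjectured by Takhanov and Kolmogorov.
\end{abstract}

The subject of this paper is exact inference in graphical models with sparse terms of high order. Given an observation $z$, we have to label variables $1,\ldots,n$, where variable $v$ takes values in a finite set $D_v$. A Conditional Random Field (CRF) gives labeling $x$ the probability $\frac1Z\exp\{-E(x|z)\}$. In a {\em pattern-based CRF} the energy is
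\begin{equation}\label{eq:energy}
E(x|z)=\sum_{\alpha}\psi_\alpha(z)\cdot[\,x\mbox{ extends }\alpha\,],
\end{equation}
where $\alpha$ runs over a list of partial labelings, called {\em patterns}. The size $N$ of the model is the sum of their lengths. A term may thus involve many variables and still have a short description. Weighted Max-SAT, \#SAT and the optimization of polynomials in binary variables all have this form.

The best understood case is that of sequence data \cite{Ye,KP,TK}. There a set $\Gamma$ of words of total length $L$ is placed at all positions of a chain, so $N=O(nL)$. Takhanov and Kolmogorov \cite{TK} showed that the cost of inference need not grow with the alphabet, and that it stays close to $N$. It is natural to ask which property of the chain is responsible for this.

The answer is {\em $\beta$-acyclicity} of the hypergraph formed by the scopes of the patterns. This class contains intervals of a chain, downward paths in a rooted tree and the regions of a hierarchical segmentation. Its members can have arbitrarily large arity and treewidth.

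\para{Inference} The tasks that we consider are
\begin{itemize}\setlength{\itemsep}{0pt}
\item evaluating the partition function $Z$;
\item evaluating, for every pattern, the probability that it occurs;
\item finding a labeling of minimum energy (MAP), and sampling a labeling.
\end{itemize}
Let $\lambda$ denote the inverse Ackermann function. Our main result (Theorems~\ref{th:main}, \ref{th:pre} and~\ref{th:marg}) is that on $\beta$-acyclic hypergraphs each task takes $O(N\lambda(N))$ operations. This follows a deterministic $O(N\log^4N)$ preprocessing that does not look at the costs. The algorithm for $Z$ and for the unnormalized marginals never subtracts or divides, so it is valid in every commutative semiring.

On any other hypergraph, an algorithm of this kind needs $\Omega(N^{3/2})$ operations (Theorem~\ref{th:cycle}). Every class of hypergraphs therefore has semiring complexity either $O(N\lambda(N))$ or $\Omega(N^{3/2})$.

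We then return to sequences, where the finer measure is the number $P\le L$ of prefixes of words in $\Gamma$. The bounds in \cite{TK} are $O(nP)$ for rings, $O(nP\log P)$ for semirings, and $O(nP\log(\ell_{\max}+1))$ for MAP, where $\ell_{\max}$ is the length of the longest word. We show that the true bound for semirings is $\Theta(nP\lambda(P))$, so the linear bound for rings does need subtraction. We also obtain $O(nP)$ for MAP, and extend the algorithms to the semi-Markov model as conjectured in \cite{TK} (Theorem~\ref{th:chain}).

\para{Related work} Ordyniak et al.\ \cite{OPS} proved that satisfiability of $\beta$-acyclic formulas is polynomial. Brault-Baron et al.\ \cite{BCM} extended this to weighted counting and optimization, by an elimination procedure that uses division. Further polynomial algorithms appear in \cite{CRZ,DD,CI}.

The closest work is that of Capelli \cite{Capelli}. He compiles a $\beta$-acyclic formula in polynomial time into a circuit with $O(N)$ gates, where a product gate can have as many inputs as there are scopes. This can amount to a quadratic number of binary operations. Our messages are a variant of his subformulas, and Lemma~\ref{lem:top}(a) is his Theorem~3. The new ingredients are a way of sharing the large products, and an algorithm that finds their factors without listing them.

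For a {\em fixed} hypergraph, Brault-Baron \cite{BB} showed that the decision problem is quasi-linear in the $\beta$-acyclic case, and conditionally in no other. Zhao et al.\ \cite{Zhao} treated aggregation over semirings in that setting, using range sums with inverse Ackermann overhead. Their bounds have factors that grow with the hypergraph, which for a CRF is part of the input. To our knowledge no bound $N^{1+o(1)}$ was known for the whole class.

On sequences, Vieira et al.\ \cite{Vieira} obtained marginals by automatic differentiation. Svete et al.\ \cite{Svete} studied automata with failure arcs, with a logarithmic overhead for general semirings. The semi-Markov model with patterns is due to Nguyen et al.\ \cite{Nguyen}.

\section{Notation and preliminaries}\label{sec:prelim}

We use the following terms.
\begin{itemize}\setlength{\itemsep}{0pt}
\item A {\em pattern} $\alpha$ assigns a label $\alpha(v)\in D_v$ to each variable $v$ of a non-empty set, its {\em scope}. If $v$ is in the scope, we write $v\in\alpha$ and call $\alpha$ a {\em $v$-pattern}. Several patterns may have the same scope.
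\item All patterns of length one are assumed to be present. We put $N=\sum_\alpha|\alpha|$, so that $\sum_v|D_v|\le N$.
\item The {\em incidence graph} has the variables and the patterns as nodes, and joins $v$ to $\alpha$ if $v\in\alpha$. A set of nodes is identified with the subgraph that it induces.
\item A {\em $\beta$-cycle} consists of distinct scopes $e_1,\ldots,e_r$ and distinct variables $v_1,\ldots,v_r$, with $r\ge3$, such that $v_i$ lies in $e_i$ and $e_{i+1}$ (indices modulo $r$) and in no other $e_j$. A hypergraph is {\em $\beta$-acyclic} if it has no $\beta$-cycle.
\end{itemize}
Fix a commutative semiring with operations $\oplus,\otimes$ and identities $\zero,\one$. Each pattern has a cost $c_\alpha$, and the problem is to compute
\begin{equation}\label{eq:Z}
Z=\bigoplus_x f(x),\qquad f(x)=\bigotimes_{\alpha:\ x\text{ extends }\alpha}c_\alpha .
\end{equation}

\noindent{\bf Example 1~} {\em Over $(\mathbb R_{\ge0},+,\times)$ the costs $c_\alpha=e^{-\psi_\alpha(z)}$ give the partition function of \eqref{eq:energy}. A clause of a formula is a pattern of cost $0$.}

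\noindent{\bf Example 2~} {\em Over $(\mathbb R\cup\{\infty\},\min,+)$ the costs $c_\alpha=\psi_\alpha(z)$ give the minimum energy.}

\vspace{4pt}
A {\em circuit} has inputs $c_\alpha,\zero,\one$ and binary gates $\oplus,\otimes$. It computes $Z$ in every commutative semiring if and only if it computes $Z$ as a polynomial in the $c_\alpha$ with coefficients in $\mathbb N$. Running times refer to a word RAM in which a semiring operation takes one step.

The results are arranged as follows.

\noindent{\bf Sec.~\ref{sec:Z}}: a circuit with $O(N\lambda(N))$ gates for a $\beta$-acyclic model.\\
{\bf Sec.~\ref{sec:pre}}: the $O(N\log^4N)$ preprocessing needed to build it.\\
{\bf Sec.~\ref{sec:marg}}: marginals, MAP and sampling.\\
{\bf Sec.~\ref{sec:cycle}}: the $\Omega(N^{3/2})$ bound for all other hypergraphs.\\
{\bf Sec.~\ref{sec:chain}}: tight bounds for sequences, and the semi-Markov model.

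\para{Ordering} In the rest of this section and in Sections~\ref{sec:Z} and~\ref{sec:pre} the scopes are $\beta$-acyclic. Equivalently, the incidence matrix is totally balanced. The variables and the patterns can then be linearly ordered so that
\begin{equation}\label{eq:order}
\alpha<\beta,\quad u<v,\quad u\in\alpha,\quad u\in\beta,\quad v\in\alpha\qquad\Longrightarrow\qquad v\in\beta .
\end{equation}
A doubly lexical ordering of the matrix has this property \cite{Lubiw}, and one can be found in $O(N\log N)$ time \cite{PT}. We fix such orders.

\begin{lemma}\label{lem:top}
Let $K$ be a connected set of nodes whose variables are all at most $v$, and let $\beta$ be its last pattern.
(a) Every variable $w>v$ that occurs in a pattern of $K$ occurs in $\beta$.
(b) If $K$ contains variables, the largest one occurs in $\beta$.
\end{lemma}
\begin{proof}
(a) Let $\beta=\gamma_0,u_1,\gamma_1,\ldots,u_r,\gamma_r$ be a shortest path in $K$ from $\beta$ to a $w$-pattern, and suppose that $r\ge1$. Appending $u_{r+1}=w$ gives a path without chords. We have $\gamma_1<\gamma_0$. If $\gamma_i<\gamma_{i-1}$ then $u_{i+1}<u_i$, since otherwise \eqref{eq:order} gives $u_{i+1}\in\gamma_{i-1}$. If $u_{i+1}<u_i$ and $i<r$ then $\gamma_{i+1}<\gamma_i$, since otherwise \eqref{eq:order} gives $u_i\in\gamma_{i+1}$. By induction $w<u_r\le v$, a contradiction.

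(b) Let $u$ be the largest variable. The component of $\beta$ in $K-u$ contains a $u$-pattern. Apply (a) to this component, with $u-1$ in place of $v$.
\end{proof}

\para{Graphs $G_v(\beta)$ and trees $\cT_v$} For $0\le v\le n$, let $G_v(\beta)$ consist of the variables $1,\ldots,v$ and of all patterns $\alpha<\beta$ such that
\[
w\in\beta\mbox{ and }\alpha(w)=\beta(w)\qquad\mbox{for all }w\in\alpha\mbox{ with }w>v .
\]
Clearly $G_u(\beta)\subseteq G_v(\beta)$ for $u\le v$.

For $v$-patterns, write $\alpha\prec_v\beta$ if $\alpha\in G_v(\beta)$. This relation is transitive. If $\alpha,\alpha'\prec_v\beta$ and $\alpha<\alpha'$, then $\alpha\prec_v\alpha'$ by \eqref{eq:order}. Hence $\prec_v$ is the ancestor relation of a forest. Adding a root $\bot$, which contains no variable, gives a tree $\cT_v$. We denote the parent of $\beta$ in $\cT_v$ by $\pi_v(\beta)$, and call $\beta(v)$ the {\em label} of node $\beta$.

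\para{Sums and products on forests} We need the classical result on semigroup products along tree paths \cite{Tarjan,Chazelle,AS}, in the following form.

\begin{lemma}[\cite{Tarjan,Chazelle,AS}]\label{lem:paths}
Suppose we are given a rooted forest with at most $s$ nodes, and at most $s$ downward paths. In $O(s\log s)$ time one can extend these to a list of $O(s\lambda(s))$ downward paths, each of which is a single edge or the concatenation of two earlier ones.
\end{lemma}

Let $T(x)$ be the subtree rooted at $x$. A {\em region} is a set $R=T(r)-\bigcup_{i=1}^hT(y_i)$, where the {\em holes} $y_i$ are pairwise incomparable proper descendants of the {\em root} $r=r(R)$. The {\em size} of the region is $h+1$. If edges have weights, $g(x,y)$ denotes the product of the weights on the path from $x$ down to $y$.

\begin{lemma}\label{lem:regions}
Suppose we are given a forest with at most $s$ nodes, and regions $R$ of total size at most $s$ with coefficients $\kappa_R$. Each of the quantities
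\[
\mbox{(a)}\ \ \bigoplus_{R\ni x}\kappa_R\otimes g(r(R),x),\qquad\qquad\mbox{(b)}\ \ \bigotimes_{R\ni x}\kappa_R
\]
can be computed for all nodes $x$ by a circuit with $O(s\lambda(s))$ gates, built in $O(s\log s)$ time. In (b), the input $\kappa_R$ feeds only outputs $x\in R$.
\end{lemma}
\begin{proof}
(a) Make the forest binary by inserting nodes that are entered by edges of weight $\one$. In a region with $h\ge1$ holes, the paths from the root to the holes branch at $h-1$ nodes. The region is the disjoint union of these nodes and of at most $2h-1$ sets $T(x)-T(y)$. So we can replace the regions by $O(s)$ pieces of the forms $\{x\}$, $T(x)$ and $T(x)-T(y)$. A piece of $R$ with top node $x$ receives the coefficient $\kappa_R\otimes g(r(R),x)$.

Apply Lemma~\ref{lem:paths} to all paths $(r(R),x)$ and $(x,y)$ that occur here, and compute $g$ for every path of the list. Then go through the list backwards, combining the coefficients of equal pieces by $\oplus$. Let $\kappa$ be the coefficient of $T(x)-T(y)$.
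\begin{itemize}\setlength{\itemsep}{0pt}
\item If $(x,y)$ is the concatenation of $(x,z)$ and $(z,y)$, pass $\kappa$ to $T(x)-T(z)$ and $\kappa\otimes g(x,z)$ to $T(z)-T(y)$.
\item If $(x,y)$ is an edge, pass $\kappa$ to $\{x\}$. If $y$ has a sibling $y'$, also pass $\kappa\otimes g(x,y')$ to $T(y')$.
\end{itemize}
Finally, go from the roots downwards and split each $T(x)$ in the same way into $\{x\}$ and the subtrees of its children. Each step preserves the required sums, and only single nodes remain.

(b) Use the same circuit without the weights, and with $\otimes$ in place of $\oplus$. A coefficient is only ever passed to subsets of its region.
\end{proof}

\section{Computing partition function}\label{sec:Z}

We eliminate the variables in increasing order. For a set $K$ of nodes let
\[
\val(K)=\bigoplus_{x}\ \bigotimes_{\alpha}c_\alpha ,
\]
where $x$ runs over the labelings of the variables in $K$, and $\alpha$ runs over the patterns in $K$ that agree with $x$ on those variables. By distributivity, $\val(K)$ is the product of the values of the components of $K$.

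Let $K_v(\beta)$ be the component of $\beta$ in $G_v(\beta)\cup\{\beta\}$, and let $K_v(\bot)=\{v\}$. Our messages are
\[
M_v(\beta)=\val(K_v(\beta)).
\]
In particular $M_0(\beta)=c_\beta$. We will see that $M_v(\beta)=M_{v-1}(\beta)$ for a pattern $\beta$ with $v\notin\beta$, so only $O(N)$ messages need to be computed.

For $u\in\beta$ we define:
\begin{itemize}\setlength{\itemsep}{0pt}
\item $C(u,\beta)=K_u(\pi_u(\beta))$, and its value $q(u,\beta)=M_u(\pi_u(\beta))$;
\item $\tau(u,\beta)$, the least $v>u$ such that some pattern of $G_v(\beta)$ contains both $u$ and $v$, or $\infty$ if there is no such $v$;
\item $\first(u,\beta)$, the first such pattern for $v=\tau(u,\beta)<\infty$.
\end{itemize}
By \eqref{eq:order}, a finite $\tau(u,\beta)$ is a variable of $\beta$. Informally, $C(u,\beta)$ is a part of the model that hangs off $\beta$ from step $u$ until step $\tau(u,\beta)$.

For variables $u<v$ of $\beta$, we say that $\beta$ {\em keeps} $C(u,\beta)$ at $v$ if $\tau(u,\beta)>v$, and {\em merges} it at $v$ if $\tau(u,\beta)=v$. A pair $(u,\alpha)$ is {\em exposed} at $v$ if there is a $u$-pattern $\gamma$ with
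\[
\tau(u,\gamma)=v,\qquad\first(u,\gamma)=\alpha,\qquad v\notin\pi_u(\gamma).
\]
We will see that $\alpha$ then keeps $C(u,\alpha)$ at $v$. A set can be kept for many steps, but there are at most $N$ merges and at most $N$ exposures in total. The algorithm pays only for these.

For $a\in D_v$ and a node $\beta$ of $\cT_v$, define a list of sets by $\cL_a(\bot)=\varnothing$ and
\begin{equation}\label{eq:lists}
\cL_a(\beta)=\begin{cases}
\cL_a(\pi_v(\beta))\cup\{\mbox{sets kept by $\beta$ at $v$}\}&\mbox{if }a\ne\beta(v),\\[2pt]
\bigl(\cL_a(\pi_v(\beta))-\{\mbox{sets merged by $\beta$ at $v$}\}\bigr)\cup\{K_{v-1}(\beta)\}&\mbox{if }a=\beta(v).
\end{cases}
\end{equation}
These lists are never stored.

\begin{algorithm}[h]
\caption{Computing $Z$ in a commutative semiring}\label{alg:Z}
\begin{algorithmic}[1]
\FOR{$v=1,\ldots,n$}
\STATE for each $v$-pattern $\alpha$, let $h(v,\alpha)$ be the product of $q(u,\alpha)$ over all $u$ such that $\alpha$ keeps $C(u,\alpha)$ at $v$ and $(u,\alpha)$ is not exposed at $v$
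\STATE give the edge of $\cT_v$ entering $\alpha$ the weight $h(v,\alpha)\otimes\bigotimes_{(u,\alpha)\text{ exposed at }v}q(u,\alpha)$
\STATE for each $v$-pattern $\beta$ compute $\rho(\beta):=\bigotimes_{C\in\cL_{\beta(v)}(\beta)}\val(C)$, and set $\rho(\bot):=\one$
\STATE for each node $\beta$ of $\cT_v$ set
\[
M_v(\beta):=\bigoplus_{a\in D_v}\rho(\beta_a)\otimes g(\beta_a,\beta),
\]
where $\beta_a$ is the last node with label $a$ on the path from $\bot$ to $\beta$, or $\bot$ if there is none
\ENDFOR
\STATE return the product of $M_n(\beta)$ over the last patterns $\beta$ of the components of the incidence graph
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:main}
(a) Algorithm~\ref{alg:Z} returns $Z$.\\
(b) It can be implemented by a circuit with $O(N\lambda(N))$ gates. Given $\pi$, $\tau$ and $\first$, this circuit can be built in $O(N\log N)$ time.
\end{theorem}

\subsection{Proof of Theorem~\ref{th:main}(a)}

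\begin{lemma}\label{lem:children}
The components of $K_v(\beta)-\beta$ are the sets $C(u,\beta)$ with $u\in\beta$ and $u\le v<\tau(u,\beta)$. The largest variable of $C(u,\beta)$ is $u$.
\end{lemma}
\begin{proof}
We first show that $C(u,\beta)$ equals the component $C$ of $u$ in $G_u(\beta)$. If $C$ has no pattern, then $\pi_u(\beta)=\bot$ and both sets are $\{u\}$. Otherwise let $\alpha$ be the last pattern of $C$. It contains $u$ by Lemma~\ref{lem:top}(b), so $\alpha=\pi_u(\beta)$. By Lemma~\ref{lem:top}(a), all variables above $u$ of patterns in $C$ occur in $\alpha$. These patterns agree there with $\beta$, and hence with $\alpha$. So $C\subseteq K_u(\alpha)$. The reverse inclusion follows from $G_u(\alpha)\subseteq G_u(\beta)$.

The components of $K_v(\beta)-\beta$ are the components of $G_v(\beta)$ that contain a variable of $\beta$. Let $C$ be one of them, and let $u$ be its largest variable. Lemma~\ref{lem:top}(b), applied to $C\cup\{\beta\}$, gives $u\in\beta$. No pattern of $C$ has a variable in $(u,v]$. Thus $C\subseteq G_u(\beta)\subseteq G_v(\beta)$, and so $C=C(u,\beta)$.

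It remains to show that a variable $u\in\beta$ with $u\le v$ is the largest one in its component of $G_v(\beta)$ if and only if $v<\tau(u,\beta)$. If $\tau(u,\beta)\le v$, then $\first(u,\beta)$ joins $u$ to the larger variable $\tau(u,\beta)$.

Conversely, suppose that a path in $G_v(\beta)$ leads from $u$ to a larger variable. Let $w$ be the first such variable on it, and let $\alpha$ be the largest pattern on the part of the path before $w$. By the two parts of Lemma~\ref{lem:top}, $\alpha$ contains $u$ and $w$. Let $w'$ be the largest variable of $\alpha$ that is at most $v$. Then $w'\ge w>u$ and $\alpha\in G_{w'}(\beta)$. Hence $\tau(u,\beta)\le w'\le v$.
\end{proof}

In particular, $K_v(\beta)=K_{v-1}(\beta)$ for a pattern $\beta$ with $v\notin\beta$.

\begin{lemma}\label{lem:lists}
Let $\beta$ be a node of $\cT_v$.

(a) Delete from $K_v(\beta)$ the variable $v$ and all $v$-patterns whose label is not $a$. The components of what remains are the members of $\cL_a(\beta)$. In \eqref{eq:lists} the unions are disjoint, and the removed sets do belong to $\cL_a(\pi_v(\beta))$.

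(b) Along a downward path of $\cT_v$, a set enters $\cL_a$ at most once.

(c) Suppose that $\beta$ has label $a$ and merges $C=C(u,\beta)$ at $v$. If $v\in\pi_u(\beta)$, then $C$ entered $\cL_a$ at $\alpha=\pi_u(\beta)$, as $K_{v-1}(\alpha)$. Otherwise it entered at $\alpha=\first(u,\beta)$, as the kept set $C(u,\alpha)$.
\end{lemma}
\begin{proof}
(a) We use induction down the tree. The claim is clear for $\bot$. Let $\pi=\pi_v(\beta)$. By Lemma~\ref{lem:children}, the components of $K_v(\beta)-\beta$ are $K_v(\pi)$ and the kept sets. If $a\ne\beta(v)$ then $\beta$ is deleted, and the claim follows.

Let $a=\beta(v)$. The deletion turns $G_v(\beta)$ into $G_{v-1}(\beta)$. Since $K_v(\pi)$ is a component of $G_v(\beta)$, the list $\cL_a(\pi)$ consists of the components of $G_{v-1}(\beta)$ that lie in $K_v(\pi)$. By Lemma~\ref{lem:children}, the components of $G_{v-1}(\beta)$ adjacent to $\beta$ are the kept sets and the merged sets. A merged set lies in $K_v(\beta)-\beta$ and is disjoint from the kept sets. It therefore lies in $K_v(\pi)$ and belongs to $\cL_a(\pi)$. Adding $\beta$ joins the kept and merged sets into $K_{v-1}(\beta)$ and leaves the other components unchanged.

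(b) A set that enters at $\alpha$ is contained in $K_v(\alpha)$ but not in $K_v(\pi_v(\alpha))$. The sets $K_v(\cdot)$ grow along a downward path.

(c) By (a), $C$ entered at a proper ancestor $\alpha$ of $\beta$. If it entered as $K_{v-1}(\alpha)$, then its last pattern is $\alpha$. So $\pi_u(\beta)=\alpha$, which contains $v$.

If it entered as a kept set, then it equals $C(u,\alpha)$, because its largest variable is $u$. It is a component of $G_v(\alpha)$ other than $K_v(\pi_v(\alpha))$. Hence it contains no $v$-pattern, which gives $v\notin\pi_u(\beta)$. Also, no proper ancestor of $\alpha$ contains $u$, which gives $\alpha=\first(u,\beta)$.
\end{proof}

Part (c) shows that exposed pairs correspond to kept sets. The weight in line 3 is therefore the product of the values of all sets kept by $\alpha$ at $v$. By \eqref{eq:lists},
\[
\bigotimes_{C\in\cL_a(\beta)}\val(C)=\rho(\beta_a)\otimes g(\beta_a,\beta).
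\]
By part (a), the left side is the contribution to $\val(K_v(\beta))$ of the labelings with $x_v=a$. So line 5 is correct. Finally, if $\beta$ is the last pattern of a component of the incidence graph, then this component is $K_n(\beta)$. The returned product is thus $Z$. \qed

\subsection{Proof of Theorem~\ref{th:main}(b)}

Let $s_v$ be the number of $v$-patterns plus the number of merges at $v$. Then $|D_v|\le s_v$ and $\sum_vs_v\le2N$.

\para{Line 2} Here we group the work by patterns. Arrange the variables of $\alpha$ along a path in increasing order. The factor $q(u,\alpha)$ is needed at the variables strictly between $u$ and $\tau(u,\alpha)$, except those at which $(u,\alpha)$ is exposed. With $k$ exposures, these variables form at most $k+1$ intervals, and an interval is a region. Over all pairs $(u,\alpha)$ there are at most $2N$ intervals. Lemma~\ref{lem:regions}(b) computes all $h(v,\alpha)$ with $O(N\lambda(N))$ gates.

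This causes no circular dependence. The output $h(v,\alpha)$ is fed only by inputs $q(u,\alpha)$ with $u<v$, which are available before step $v$. Each gate is evaluated in the first step that needs it.

\para{Line 3} This takes $O(s_v)$ gates.

\para{Line 4} Subdivide the edge of $\cT_v$ entering $\alpha$ into one edge of weight $h(v,\alpha)$ and, for each exposed pair $(u,\alpha)$, one edge of weight $q(u,\alpha)$. The resulting tree has $O(s_v)$ nodes.

For a $v$-pattern $\beta$, let $\beta^\uparrow$ be its nearest proper ancestor with the same label, or $\bot$ if there is none. The links from $\beta$ to $\beta^\uparrow\ne\bot$ form a forest $\cA_v$ on the $v$-patterns. Let $\cE(\beta)$ consist of $K_{v-1}(\beta)$ and of the sets kept by the nodes strictly between $\beta^\uparrow$ and $\beta$. The values of the latter sets are the factors on the path $\sigma(\beta)$ from $\beta^\uparrow$ to $\pi_v(\beta)$ in the subdivided tree.

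For $C\in\cE(\beta)$, a {\em remover} of $(\beta,C)$ is a node in the $\cA_v$-subtree of $\beta$ that merges $C$ at $v$. By Lemma~\ref{lem:lists}(a,b), the removers are pairwise incomparable. Let $R(\beta,C)$ be the $\cA_v$-subtree of $\beta$ minus the subtrees of the removers. It is either a region or empty. Unfolding \eqref{eq:lists} gives
\begin{equation}\label{eq:rho}
\rho(\gamma)=\bigotimes_{(\beta,C):\ \gamma\in R(\beta,C)}\val(C).
\end{equation}

Suppose that $\gamma$ merges $C$ at $v$. Lemma~\ref{lem:lists}(c) names the node $\alpha$ at which $C$ entered. By Lemma~\ref{lem:lists}(b), $\gamma$ is a remover of $(\beta,C)$ for exactly one $\beta$, namely the first node with label $\gamma(v)$ on the path from $\alpha$ to $\gamma$. So there are at most $s_v$ removers in total. Moreover, a kept set that has a remover is exposed, and so has its own edge on $\sigma(\beta)$.

Cut these edges out of $\sigma(\beta)$. For all sets on the remaining subpaths, $R(\beta,C)$ is the whole subtree of $\beta$. We may therefore treat each subpath as a single factor in \eqref{eq:rho}. There are $O(s_v)$ subpaths in total, and Lemma~\ref{lem:paths} computes their products. What is left of \eqref{eq:rho} is an instance of Lemma~\ref{lem:regions}(b) of size $O(s_v)$. Its coefficients are the subpath products, the weights of the cut edges, and the messages $M_{v-1}(\beta)$.

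\para{Line 5} For a $v$-pattern $\gamma$ with label $a$, the set $\{\beta:\beta_a=\gamma\}$ is a region of $\cT_v$. Its root is $\gamma$, and its holes are the children of $\gamma$ in $\cA_v$. For $a\in D_v$, the set $\{\beta:\beta_a=\bot\}$ is the region with root $\bot$ whose holes are the roots of $\cA_v$ with label $a$. These regions have total size $O(s_v)$, so Lemma~\ref{lem:regions}(a) applies.

\vspace{4pt}
Altogether there are $O(N\lambda(N))$ gates. To find the forest $\cA_v$ and the removers, traverse $\cT_v$ depth first, keeping one stack of ancestors for each label and using one binary search per merge. Then sort the cut edges along each path $\sigma(\beta)$. This takes $O(s_v\log N)$ time. \qed

\section{Preprocessing: $O(N\log^4N)$ algorithm}\label{sec:pre}

We have to compute $\pi_u(\beta)$, $\tau(u,\beta)$ and $\first(u,\beta)$ for $N$ pairs $(u,\beta)$. For a single pair there is no time to read a long pattern, or to look at all earlier $u$-patterns.

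Fix $u$. For $u$-patterns $\gamma\le\alpha,\beta$, all variables of $\gamma$ above $u$ occur in $\alpha$ and in $\beta$, by \eqref{eq:order}. Let $d_\gamma(\alpha,\beta)$ be the largest of these variables on which $\alpha$ and $\beta$ differ, or $u$ if there is none. Let $w(\alpha)$ be the least variable of $\alpha$ above $u$, or $\infty$ if there is none. For $\alpha<\beta$ put
\[
t(\alpha,\beta)=\max\{w(\alpha),\,d_\alpha(\alpha,\beta)\}.
\]
When finite, this is the least variable $v>u$ of $\alpha$ with $\alpha\in G_v(\beta)$. Hence
\begin{equation}\label{eq:tau}
\tau(u,\beta)=\min_{\alpha<\beta,\ u\in\alpha}t(\alpha,\beta),
\end{equation}
and $\first(u,\beta)$ is the first minimizer.

Split the ordered list of $u$-patterns recursively into halves. Each resulting block $I$ with $|I|>1$ has a lower half $I^-$ and an upper half $I^+$. For a $u$-pattern $\beta$ that comes after $I$, let $Q(I,\beta)$ be $\min_{\alpha\in I}t(\alpha,\beta)$ together with the first minimizer. We store $Q(I^-,\alpha)$ for all $I$ and all $\alpha\in I^+$. These values are computed by Algorithm~\ref{alg:Q}, in the order of increasing $|I|$. The point is that a query enters only one half of a block.

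\begin{algorithm}[h]
\caption{Computing $Q(I,\beta)$}\label{alg:Q}
\begin{algorithmic}[1]
\STATE if $I=\{\alpha\}$, return $t(\alpha,\beta)$ and $\alpha$
\STATE let $\gamma$ be the last pattern of $I^-$; find $\alpha'\in I^+$ that minimizes $d_\gamma(\alpha',\beta)$, and call the minimum $d$
\STATE if the stored value $Q(I^-,\alpha')$ is at most $d$, return $Q(I^-,\beta)$, computed recursively
\STATE otherwise compute $Q(I^+,\beta)$ recursively, and return the smaller of it and $Q(I^-,\alpha')$, preferring the latter in a tie
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:pre}
(a) Algorithm~\ref{alg:Q} is correct.\\
(b) All values of $\pi$, $\tau$ and $\first$ can be computed deterministically in $O(N\log^4N)$ time.
\end{theorem}

\subsection{Proof of Theorem~\ref{th:pre}(a)}

Let $\alpha\in I^+$. It contains all variables of $\gamma$ above $u$, so
\begin{equation}\label{eq:upper}
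t(\alpha,\beta)\ge d_\alpha(\alpha,\beta)\ge d_\gamma(\alpha,\beta)\ge d .
\end{equation}
Now let $\alpha\in I^-$. Its variables above $u$ occur in $\gamma$. Hence $\alpha'$ and $\beta$ agree on all its variables above $d$, and
\begin{equation}\label{eq:lower}
\max\{t(\alpha,\beta),d\}=\max\{t(\alpha,\alpha'),d\}.
\end{equation}
In the case of line 3, \eqref{eq:lower} gives some $\alpha\in I^-$ with $t(\alpha,\beta)\le d$. By \eqref{eq:upper}, the first minimizer lies in $I^-$. In the case of line 4, \eqref{eq:lower} gives $t(\alpha,\beta)=t(\alpha,\alpha')$ for all $\alpha\in I^-$. Thus $Q(I^-,\beta)=Q(I^-,\alpha')$. \qed

\subsection{Proof of Theorem~\ref{th:pre}(b)}

We keep a record for each pair $(u,\beta)$ with $u\in\beta$. A static dictionary, built deterministically in $O(N\log N)$ time, gives access to any record in constant time \cite{HMP}. For $u$-patterns $\gamma\le\alpha,\beta$, let $\Eq_u(\gamma;\alpha,\beta)$ be the statement that $\alpha$ and $\beta$ agree on the variables of $\gamma$ above $u$.

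\begin{lemma}\label{lem:eq}
In $O(N\log^2N)$ time one can compute all trees $\cT_u$, together with a structure that answers any query $\Eq_u(\gamma;\alpha,\beta)$ in constant time.
\end{lemma}
\begin{proof}
Associate with a $u$-pattern $\beta$ an implicit string $S_u(\beta)$. It has one position for each $u$-pattern $\gamma\le\beta$, in order. The symbol at position $\gamma$ is the restriction of $\beta$ to the variables of $\gamma$ above $u$. By \eqref{eq:order}, each symbol determines all earlier ones. So $\Eq_u(\gamma;\alpha,\beta)$ holds if and only if the two strings agree up to and including position $\gamma$.

For $u=n,\ldots,1$ we sort these strings lexicographically, using the following order on the symbols at position $\gamma$. If $w=w(\gamma)$ is infinite, all symbols are equal. Otherwise $\gamma,\alpha,\beta$ are $w$-patterns. If $\Eq_w(\gamma;\alpha,\beta)$ fails, compare the ranks of $S_w(\alpha)$ and $S_w(\beta)$. If it holds, compare $\alpha(w)$ and $\beta(w)$. Strings with a given prefix are consecutive in the sorted list for $w$, so this rule is a linear order on the symbols. It takes constant time.

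The longest common prefix of two strings can now be found by binary search in $O(\log N)$ time. Sorting therefore costs $O(\log^2N)$ per string. We record the common prefix lengths of neighbours in the sorted list and build a range minimum table over them. This answers the queries $\Eq_u$.

Finally, $\alpha\prec_u\beta$ if and only if $S_u(\alpha)$ is a proper prefix of $S_u(\beta)$. One scan of the sorted list with a stack gives $\cT_u$.
\end{proof}

The value $d_\gamma(\alpha,\beta)$ is the least variable $w\ge u$ of $\gamma$ for which $\Eq_w(\gamma;\alpha,\beta)$ holds. A binary search finds it in $O(\log N)$ time.

For each block $I$, with $\gamma$ as in line 2, we sort $I^+$ by the labels on the variables of $\gamma$ above $u$, read from the largest variable down. One comparison in this order needs one evaluation of $d_\gamma$. In line 2 we seek the member of $I^+$ that has the longest common prefix with $\beta$ in this reading. It is a neighbour of $\beta$ in the sorted order, so it is found in $O(\log^2N)$ time.

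A call of Algorithm~\ref{alg:Q} thus takes $O(\log^3N)$ time. Over all $u$ there are $O(N\log N)$ stored values, which gives $O(N\log^4N)$ in total and also covers the sorting. The $u$-patterns before $\beta$ are partitioned by the $O(\log N)$ blocks $I^-$ with $\beta\in I^+$. So \eqref{eq:tau} and its first minimizer can be read off the stored values. \qed

\section{Marginals, MAP and sampling}\label{sec:marg}

For a pattern $\alpha$, let $Z(\alpha)$ be the sum \eqref{eq:Z} restricted to the labelings that extend $\alpha$. In Example 1 the probability of $\alpha$ is $Z(\alpha)/Z$. In Example 2, $Z(\alpha)$ is its min-marginal. Once a circuit for $Z$ is available, the remaining tasks are solved by standard methods \cite{BS,Darwiche}. We assume that a uniform sample from $[0,1]$ takes one step.

\begin{theorem}\label{th:marg}
Suppose that a circuit with $S$ gates computes the polynomial $Z$.
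(a) A circuit with $O(S)$ gates computes all $Z(\alpha)$.
(b) A MAP labeling can be found in $O(S)$ time. So can an exact sample from $f(x)/Z$ in Example 1, provided that $Z>0$.
\end{theorem}
\begin{proof}
(a) The polynomial $Z$ is multilinear, so $Z(\alpha)=c_\alpha\,\partial Z/\partial c_\alpha$. Go through the gates backwards and accumulate the derivative of $Z$ with respect to each of them. A sum gate passes its derivative to both inputs. A product gate passes to each input its derivative times the other input. Only additions and multiplications are used.

(b) Evaluate the circuit and descend from the output. At a product gate visit both inputs. At a sum gate visit one input: the smaller one for MAP, and a random one chosen in proportion to its value for sampling. Stop at inputs and at gates whose polynomial is constant. By induction, the inputs reached form a monomial of $Z$ that has minimum value, or is distributed in proportion to its value. Its patterns of length one spell out the labeling. No non-constant gate is visited twice, since otherwise $Z$ would have a monomial containing a square.
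\end{proof}

\section{Other hypergraphs: $\Omega(N^{3/2})$ lower bound}\label{sec:cycle}

A model is {\em on} a hypergraph $H$ if each of its scopes with more than one variable is an edge of $H$. The next theorem combines the usual encoding of triangles by a cycle, as in \cite{BB}, with a bound of Schnorr \cite{Schnorr}.

\begin{theorem}\label{th:cycle}
Let $H$ be a fixed hypergraph that is not $\beta$-acyclic. There are models on $H$ of arbitrarily large size $N$ for which every circuit computing $Z$ has $\Omega(N^{3/2})$ gates.
\end{theorem}
\begin{proof}
Take a $\beta$-cycle of length $r$. Give each of its variables $k$ labels, and give every other variable one label. On each scope of the cycle use all $k^2$ patterns. Then $N=\Theta(k^2)$.

Set the costs of the patterns of length one to $1$. On $r-3$ scopes of the cycle, set the cost to $1$ if the two labels are equal and to $0$ otherwise. This turns $Z$ into $\sum_{i,j,l}a_{ij}b_{jl}c_{li}$.

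Schnorr's theorem concerns polynomials in which a monomial that divides the product of two monomials must equal one of them. It states that a circuit with $+$, $\times$ and non-negative constants needs at least $m-1$ additions for such a polynomial with $m$ monomials. The condition holds here, because any two of the three factors of a monomial determine it. So $k^3-1$ additions are needed.
\end{proof}

\section{Sequence data: $\Theta(nP\lambda(P))$ algorithm}\label{sec:chain}

Let $\Gamma$ be a set of words over an alphabet $D$. As in \cite{TK}, we assume that $D\subseteq\Gamma$. Let $\Pi$ be the set of prefixes of words in $\Gamma$, including the empty word $\varepsilon$, and let $P=|\Pi|-1$.

In the {\em semi-Markov} model, a labeling consists of breakpoints $0=i_0<\dots<i_r=n$ with $i_k-i_{k-1}\le T$, and of labels $a_1,\ldots,a_r$. Its cost is
\[
\bigotimes_{k=1}^r\phi_{i_{k-1},i_k}(a_1\ldots a_k),\qquad\mbox{where}\quad
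\phi_{ij}(y)=\bigotimes_{\alpha\in\Gamma,\ \alpha\text{ a suffix of }y}c_\alpha(i,j).
\]
For $T=1$ this is the pattern-based CRF on a chain.

Regard $\Pi$ as a tree in which the ancestors of a word are its suffixes in $\Pi$. For $\gamma a\in\Pi$ with $a\in D$, let $\Delta(\gamma a)$ be the set of $\sigma\in\Pi$ such that $\gamma a$ is the longest suffix of $\sigma a$ in $\Pi$. This tree and these sets appear in \cite{TK}. They depend only on $\Gamma$, and, as there, we do not count their construction.

\begin{algorithm}[h]
\caption{Computing $Z$ for sequence data}\label{alg:chain}
\begin{algorithmic}[1]
\STATE set $M_0(\varepsilon):=\one$, and $M_0(\omega):=\zero$ for $\omega\ne\varepsilon$
\STATE for $j=1,\ldots,n$ set $M_j(\varepsilon):=\zero$, and for all other $\omega\in\Pi$ set
\[
H_{j-1}(\omega):=\bigoplus_{\sigma\in\Delta(\omega)}M_{j-1}(\sigma),\qquad
M_j(\omega):=\bigoplus_{i=\max\{0,j-T\}}^{j-1}H_i(\omega)\otimes\phi_{ij}(\omega)
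\]
\STATE return $\bigoplus_{\omega\in\Pi}M_n(\omega)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:chain}
(a) Algorithm~\ref{alg:chain} returns $Z$, and can be implemented by a circuit with $O(nP(T+\lambda(P)))$ gates. Over a ring, and in Example 2, it takes $O(nPT)$ time.\\
(b) Let $T=1$. There are sets $\Gamma$ with arbitrarily large $P$ such that, for all $n\ge2P$, every circuit computing $Z$ has $\Omega(nP\lambda(P))$ gates.
\end{theorem}

\para{Remark} The words used in part (b) have total length much larger than $P$. We do not know whether the factor $\lambda(N)$ in Theorem~\ref{th:main} is necessary.

\subsection{Proof of Theorem~\ref{th:chain}(a)}

Call the longest suffix of $y$ in $\Pi$ the {\em state} of $y$. If $y$ has state $\sigma$, then $\phi_{ij}(y)=\phi_{ij}(\sigma)$, and $ya$ has the same state as $\sigma a$. By induction, $M_j(\omega)$ is the total cost of the labelings that end at breakpoint $j$ and have state $\omega$. So the algorithm is correct.

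For each pair $(i,j)$, one pass down the tree computes all $\phi_{ij}(\omega)$. Thus everything except the values $H_i$ takes $O(nPT)$ operations.

The set $\Delta(\gamma a)$ is a region with root $\gamma$. Its holes are the highest proper descendants $\gamma'$ of $\gamma$ with $\gamma'a\in\Pi$. Each word $\gamma'a$ gives at most one hole. In depth-first order, all the sets $\Delta(\omega)$ together therefore consist of at most $2P$ intervals.

The sums over these intervals take $O(P\lambda(P))$ gates, by Lemma~\ref{lem:paths} applied to a path. In a ring they are differences of prefix sums. In Example 2 they are range minima, which take constant time each after a linear preprocessing \cite{BV}. \qed

\subsection{Proof of Theorem~\ref{th:chain}(b)}

We use the lower bound of Chazelle and Rosenberg \cite{CR}. For arbitrarily large $k$ there are $k$ intervals $[l_j,r_j]\subseteq[1,k]$ such that computing all sums $y_{l_j}+\dots+y_{r_j}$ from indeterminates $y_1,\ldots,y_k$, by additions alone, takes $\Omega(k\lambda(k))$ additions. We will extract $n-k$ disjoint copies of such a computation from a circuit for $Z$.

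Let $D=\{0,1,d_1,\ldots,d_k\}$. Let $\Gamma$ consist of the letters, the word $10$, the words $1^i$ for $i\le k$, and the words $1^{l_j}d_j$ and $1^{r_j+1}d_j$ for all $j$. Then $k\le P\le4k+3$.

Suppose that $S$ gates compute $Z$. For $k\le s<n$, let $Z_{s,j}$ be the total cost of the labelings in which $1^{l_j}d_j$ ends at position $s+1$. By Theorem~\ref{th:marg}(a), $O(S)$ gates compute all $Z_{s,j}$.

\para{Substitution} Take indeterminates $\xi$ and $y_{t,i}$ for $1\le i\le\min\{k,t\}$. Put $y_{t,0}=p_{t,0}=1$ and $p_{t,i}=y_{t,i}/y_{t-1,i-1}$. Substitute the following costs:
\begin{itemize}\setlength{\itemsep}{0pt}
\item $0$ for the word $10$, for the words $1^{r_j+1}d_j$, and for the letter $1$ at position $n$;
\item $\xi$ for every letter $d_j$;
\item $p_{t,i}/p_{t,i-1}$ for the word $1^i$ ending at position $t<n$;
\item $1$ in all other cases.
\end{itemize}
A maximal run of $i\le k$ ones that ends at $s<n$ contributes $\prod_{m=1}^ip_{s-i+m,m}=y_{s,i}$. In a labeling of non-zero cost, each run of ones is followed by one of the letters $d_j$. Hence the terms of $Z_{s,j}$ of lowest degree in $\xi$ come from the labelings $0\cdots0\,1^i\,d_j\,0\cdots0$ with $l_j\le i\le r_j$.

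Remove the gates of value zero. There are no cancellations, so the lowest part in $\xi$ of a product is the product of the lowest parts. The lowest part of a sum is one of the two lowest parts, or their sum. We may therefore pass to lowest parts without adding gates, and then set $\xi=1$. The result is a circuit with $O(S)$ gates whose inputs are Laurent monomials in the $y_{t,i}$, and whose outputs are
\[
\sum_{i=l_j}^{r_j}y_{s,i}\qquad(k\le s<n,\ 1\le j\le k).
\]

\para{Removing products} Discard the gates that feed no output. The value $F$ of a remaining gate, multiplied by a suitable monomial, is coefficientwise at most some output. So $F=\mu\sum_{y\in Y}y$, where $\mu$ is a Laurent monomial and $Y$ is a set of indeterminates with a common index $s$. If $|Y|\ge2$ then $F$ determines $Y$, because the ratio of two terms determines both indeterminates.

A product gate cannot have two factors with at least two terms each. Otherwise four of its terms would give indeterminates with $z_{11}z_{22}=z_{12}z_{21}$ and $z_{11}\notin\{z_{12},z_{21}\}$, which is impossible. So a product gate with at least two terms has the same set as one of its factors.

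The set of a sum gate is a disjoint union of two sets, each of which is a singleton or the set of an input. Thus, for each $s$, the sum gates whose sets have index $s$ describe a computation of all $k$ interval sums by additions alone. Different values of $s$ use different gates. Since $n\ge2P\ge2k$, we obtain
\[
S=\Omega\bigl((n-k)\,k\,\lambda(k)\bigr)=\Omega\bigl(nP\lambda(P)\bigr). \tag*{\qedsymbol}
\]

\end{document}
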